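# Strategyproof Deployment of an Elevated Base Station over a Rectangle: Mechanisms That Beat the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform must place a mobile base station at a fixed height $h>0$ above a rectangle with diagonal $D$. It knows the workers' rates, but the workers may misreport their locations. For path-loss exponent $\alpha\ge2$, the best known worst-case guarantee is the ratio $2^{\alpha-1}$ of the weighted median. We improve on the median by adding virtual workers. For $\alpha=2$, we show that the optimal ratio of randomized strategyproof mechanisms is $2-(12h^2/D^2)^{1/3}+O((h/D)^{4/3})$ as $h/D\to0$. Deterministic mechanisms cannot go below $2-16h^2/D^2$. For $\alpha>2$, we determine the optimal deterministic ratio exactly in three explicit ranges: all heights when $\alpha\le12/5$, large heights for every $\alpha$, and small heights when $\alpha<4$. Finally, for every $\alpha>2$ and $h>0$, some deterministic mechanism has a strictly smaller ratio than the weighted median.

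## I. Introduction

In wireless powered spatial crowdsourcing, a mobile base station (BS) charges workers and collects their data. The power spent on a worker grows as the $\alpha$-th power of its distance from the BS. Each worker wants the BS nearby, so the placement rule must make false location reports unprofitable.

Jiao et al. [1, Proposition 2] showed that the median mechanism for $N$ workers has approximation ratio at most $2^{\alpha/2}N^{\alpha/2-1}r_{\max}/r_{\min}$, where $r_{\max}$ and $r_{\min}$ are the extreme rates. Weighting the median by the rates [2] and applying the recent analysis in [3], [4] gives $2^{\alpha-1}$. This is optimal among anonymous deterministic rules for a facility on the ground in the unbounded plane [3], [5].

In the model of [1], however, the BS is elevated and the area is bounded. We ask how much a mechanism can gain from these two facts. The answers involve
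$$\eta=\Big(\frac{12h^2}{D^2}\Big)^{1/3},\qquad \Gamma(s)=\frac{h^\alpha+(h^2+s^2)^{\alpha/2}}{2(h^2+s^2/4)^{\alpha/2}},$$
where $\Gamma(D/2)<\Gamma(D)<2^{\alpha-1}$. For a rectangular area, known rates and $h>0$, our contributions are the following.

- For $\alpha=2$, we give a lottery over strategyproof rules with ratio at most $2-\eta+7\eta^2$. No mechanism that is strategyproof in expectation has ratio below $2-\eta-\eta^2/3$ (Theorem 1). At small heights, randomization therefore raises the possible gain from order $(h/D)^2$ to order $(h/D)^{2/3}$, and our leading constant is sharp.
- For $\alpha>2$, we give a deterministic mechanism with ratio $\Gamma(D/2)$, the best possible deterministic ratio, in the three ranges of Theorem 2. These include every height when $\alpha\le12/5$.
- For every $\alpha>2$ and every height, we show that a deterministic mechanism strictly beats the weighted median (Theorem 3).

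Section II reviews earlier work, and Section III gives the model. Sections IV and V treat randomized and deterministic mechanisms. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work and Motivations

Procaccia and Tennenholtz [6] introduced approximate mechanism design without money. For the $L_\alpha$ norm of the distances, the median has ratio $2^{1-1/\alpha}$ on a line [7]. Goel and Hann-Caruthers [5] conjectured the same value in the plane for $\alpha\ge2$. Chan, Lin and Wang [3] and Hastings [4] proved the conjecture. The pairing proof of [3] extends to rates and heights, and gives $2^{\alpha-1}$ for our objective. Earlier, Xu, Duan and Li [2] obtained $2^{(3\alpha-4)/2}$ for the weighted median in the present model. None of these bounds improves with $h$.

Feldman and Wilf [8] achieved ratio $3/2$ for squared distances on a line by mixing the mean and a random dictator equally; see [3] for higher dimensions. Their agents minimize expected distance. Ours minimize expected power, and can manipulate that rule: with $\alpha=2$ and workers at $0$ and $1$, the second gains by reporting $4/3$.

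Virtual workers are Moulin's phantoms [9], and [1] uses one such point in a Bayesian setting. Uniform phantoms were used to approximate the mean by Caragiannis, Procaccia and Shah [10] and by Jennings et al. [11], who also describe generalized medians by monotone curves. We use these rules with a phantom mass and a random phantom distribution tuned to the height.

## III. System Model: Deployment of an Elevated Mobile BS

### A. Costs and incentives

The task area is $A=[-\lambda_1,\lambda_1]\times[-\lambda_2,\lambda_2]$ with $\lambda_1,\lambda_2>0$. Worker $i$ has a private location $L_i\in A$ and a known rate $r_i>0$. Let $w_i=r_i/\sum_jr_j$. When the BS is above $y\in A$, worker $i$'s cost is proportional to $(h^2+|L_i-y|^2)^{\alpha/2}$, and the platform's cost is proportional to
$$l(y)=\sum_iw_i(h^2+|L_i-y|^2)^{\alpha/2}.$$
We write $\mathbb E_w$ and $\Pr_w$ for averages and probabilities over workers with weights $w_i$.

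**Definition 1.** A mechanism measurably maps reports in $A$ to a possibly random point $Y\in A$. It is *strategyproof in expectation* if a truthful report always minimizes a worker's expected cost. A deterministic such mechanism is *strategyproof*. A report-independent lottery over strategyproof mechanisms is *universally strategyproof*. The *ratio* of a mechanism is the supremum of $\mathbb E\,l(Y)/\min l$ over all numbers of workers, rates and locations.

In all proofs we scale lengths so that $D=2$, that is, $\lambda_1^2+\lambda_2^2=1$. We set
$$H=4h^2/D^2,\qquad p=\alpha/2,\qquad \epsilon=p-1,\qquad f(s)=(H+s)^p.$$
Then
$$\Gamma(s)=g\Big(\frac{s^2}{4H+s^2}\Big),\qquad g(u)=\frac{(1+3u)^p+(1-u)^p}{2}.\tag{1}$$
The function $g$ is convex and strictly increasing on $[0,1]$, with $g(1)=2^{\alpha-1}$.

### B. The median with virtual workers

Let $G:[-1,1]\to\mathbb R$ be continuous and nondecreasing, with $G(-1)\le1$ and $G(1)\ge-1$. One may read $G(t)$ as the virtual mass to the left of $t$ minus that to its right.

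**Algorithm 1** (mechanism $\mathsf M_G$).

1. For $k=1,2$, let $Q_k(t)=\Pr_w(L_{ik}>\lambda_kt)$.
2. Let $t_k$ be the least $t\in[-1,1]$ with $2Q_k(t)-1\le G(t)$.
3. Output $y=(\lambda_1t_1,\lambda_2t_2)$.

The choice $G=0$ gives the weighted median.

**Proposition 1.** $\mathsf M_G$ is strategyproof, and its output satisfies
$$\Pr_w(L_{ik}>y_k)\le\frac{1+G(t_k)}2,\qquad \Pr_w(L_{ik}<y_k)\le\frac{1-G(t_k)}2.\tag{2}$$

*Proof.* The inequality in Step 2 holds exactly for $t\ge t_k$. Evaluating at $t_k$, and letting $t\uparrow t_k$ if $t_k>-1$, gives (2). A worker with $L_{ik}>y_k$ cannot increase $Q_k(t_k)$, so it cannot raise $t_k$. A worker with $L_{ik}<y_k$ cannot decrease $Q_k$ on $[L_{ik}/\lambda_k,t_k)$, so it cannot lower $t_k$. ∎

The following benchmarks come from the standard two-agent argument of [6], [7].

**Proposition 2.** The weighted median has ratio at least $\Gamma(D)$. Every deterministic strategyproof mechanism has ratio at least $\Gamma(D/2)$.

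*Proof.* Put two workers with equal rates at the lower-left and upper-right corners. The median selects the first corner, which gives ratio $\Gamma(D)$.

The output $y$ of any mechanism is at distance at least $D/2$ from one of these workers. Move the other worker to $y$. It can still obtain $y$ by using its old report, so strategyproofness keeps the output at $y$. The new profile has ratio at least $\Gamma(D/2)$. ∎

## IV. Randomized Deployment Mechanism under Free-Space Path Loss

Let $\alpha=2$. By Proposition 2, deterministic ratios are at least $2-16h^2/(D^2+16h^2)$. For $0<\omega<1/3$, define
$$\rho=\frac{1-3\omega}{1+5\omega},\qquad C_\omega=\frac{2-3\omega/2}{1-\omega^2}\in(1,2),\qquad K_\omega=\frac{9\omega^3}{8\rho^2}.$$

**Algorithm 2** (random virtual workers). Draw $U$ uniformly from $[-1,1]$, and run $\mathsf M_G$ with
$$G(t)=\omega\,\frac{\rho t+U}{1+\rho tU}.$$

This mechanism is universally strategyproof by Proposition 1.

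**Proposition 3.** For $\alpha=2$, Algorithm 2 has ratio at most $\max\{C_\omega,\,1+K_\omega/H\}$.

*Proof.* Fix a coordinate $k$. Let $X=L_{ik}/\lambda_k$ have mean $\mu$ and variance $v$ under the weights $w_i$, and write $Q=Q_k$ and $T=t_k$. We prove
$$\mathbb E(T-\mu)^2\le(C_\omega-1)v+K_\omega.\tag{3}$$
This suffices, because $\min l=H+\sum_k\lambda_k^2v_k$ and $l(Y)-\min l=\sum_k\lambda_k^2(t_k-\mu_k)^2$.

*1) The law of the output.* For $q\in[0,1]$, let $x$ be $(2q-1)/\omega$ clipped to $[-1,1]$, and put
$$\sigma(t)=\frac{x-\rho t}{1-\rho xt},\qquad \phi(t,q)=\frac{1+\sigma(t)}2=\frac{(1+x)(1-\rho t)}{2(1-\rho xt)}.$$
Solving $2Q(t)-1>G(t)$ for $U$ gives $\Pr(T>t)=\phi(t,Q(t))$. The function $\phi$ is nonincreasing in $t$, and $1-\phi(t,q)=\phi(-t,1-q)$.

Let $q_\pm=(1\pm\omega)/2$. Then $\phi=0$ for $q\le q_-$ and $\phi=1$ for $q\ge q_+$. Between these values,
$$\frac{\partial}{\partial x}\log\frac{\phi}{q^2}=\frac{1+\rho t}{(1+x)(1-\rho xt)}-\frac{2\omega}{1+\omega x}\ge\frac{4\omega}{(1+\omega)(1+x)}-\frac{2\omega}{1+\omega x}\ge0,$$
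where we used $(1-\rho)/(1+\rho)=4\omega/(1+\omega)$. Thus $\phi/q^2$ is nondecreasing on $(0,q_+]$.

*2) Reduction to two locations.* From now on, let $q$ be $Q(\mu)$ clipped to $[q_-,q_+]$. Split the law of $X$ into a top part of mass $q$ and a bottom part of mass $1-q$. Let $X^{\rm top}$ and $X^{\rm bot}$ have these conditional laws, with means $b$ and $a$. For $t\ge\mu$,
$$\Pr(T>t)\le\phi(t,q)\Pr(X^{\rm top}>t)^2.$$
If $Q(t)\le q$, this is the monotonicity just proved. Otherwise $q=q_+$, and both sides equal $1$.

Let $\Phi(z)=\int_0^z2s\,\phi(\mu+s,q)\,ds$, which is concave and nondecreasing as a function of $z^2$. Let $Z,Z'$ be independent copies of $(X^{\rm top}-\mu)_+$. Since $\min(Z,Z')^2\le ZZ'$, Jensen's inequality gives
$$\mathbb E(T-\mu)_+^2\le\mathbb E\,\Phi(\min(Z,Z'))\le\Phi(\mathbb EZ)=\Phi(b-\mu).$$
For the last equality, either $X^{\rm top}\ge\mu$, or $q=q_-$ and $\Phi=0$. The bottom part is treated in the same way, using $1-\phi(t,q)=\phi(-t,1-q)$. Adding the two bounds yields
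$$\mathbb E(T-\mu)^2\le(\mu-a)^2+\int_a^b2(t-\mu)\phi(t,q)\,dt.\tag{4}$$

*3) The two-location estimate.* We may assume $\ell=b-a>0$. Put $c=(a+b)/2$ and $d=2q-1=\omega x$. Then $\mu=c+d\ell/2$ and $v\ge(1-d^2)\ell^2/4$.

Let $W\ge0$ be the average over $[a,b]$ of $1-x\sigma(t)=(1-x^2)/(1-\rho xt)$. After integration by parts, the right side of (4) equals
$$\frac{\ell^2}4\big(1+d^2-2\omega(1-W)\big)-\frac\rho2\int_a^b(t-a)(b-t)\frac{1-x^2}{(1-\rho xt)^2}\,dt.$$
By Jensen's inequality, the integral is at least $\frac{\ell^3}6\cdot\frac{1-x^2}{(1-\rho xc)^2}$. By Cauchy–Schwarz and $\ell/2\le1-|c|\le1-\rho xc$,
$$W^2\le\frac{(1-x^2)^2}{(1-\rho xc)^2-(\rho x\ell/2)^2}\le\frac{1-x^2}{(1-\rho xc)^2}.$$
Finally, $C_\omega(1-d^2)\ge2-3\omega/2$ and $4W-1\le3W^{4/3}$. With $s=\ell W^{2/3}$, we obtain
$$\mathbb E(T-\mu)^2-(C_\omega-1)v\le\frac{\omega\ell^2}8(4W-1)-\frac{\rho\ell^3W^2}{12}\le\frac{3\omega s^2}8-\frac{\rho s^3}{12}.$$
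The last expression has maximum $K_\omega$, at $s=3\omega/\rho$. This proves (3). ∎

The lower bound uses the envelope formula familiar from Myerson [12]. Adding the two workers' formulas eliminates the unknown mechanism.

**Proposition 4.** Let $\alpha=2$ and $\eta\le1$. Every mechanism that is strategyproof in expectation has ratio at least $1+(1-\eta)/(1+\eta^2/3)$, even for two workers with equal rates.

*Proof.* Let $\lambda=(\lambda_1,\lambda_2)$, a unit vector. For reports $a\lambda$ and $b\lambda$ with $a,b\in[-1,1]$, define
$$c_1(a,b)=\mathbb E|Y-a\lambda|^2,\quad c_2(a,b)=\mathbb E|Y-b\lambda|^2,\quad M(a,b)=\mathbb E(Y\cdot\lambda).$$
By strategyproofness, $c_1(a,b)-a^2$ is a minimum of affine functions of $a$. It is therefore concave in $a$, with the bounded supergradient $-2M(a,b)$. Hence $c_1$ is Lipschitz in $a$, and $\partial_ac_1=2(a-M)$ almost everywhere. Similarly, $\partial_bc_2=2(b-M)$. Thus
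$$\partial_bc_2-\partial_ac_1=2(b-a).$$
Fix $\ell\in(0,2]$ and integrate over the strip $0\le b-a\le\ell$. Dropping the nonpositive boundary terms on $a=b$, we get
$$2\ell^2-\frac{2\ell^3}3\le\int_{-1}^{1-\ell}(c_1+c_2)(a,a+\ell)\,da+\int_0^\ell\big[c_1(-1,s-1)+c_2(1-s,1)\big]ds.$$

Suppose the ratio is $C<\infty$. Then $c_1+c_2\le\beta(b-a)$, where $\beta(s)=Cs^2/2+2(C-1)H$. The right side is therefore at most
$$(2-\ell)\beta(\ell)+2\int_0^\ell\beta(s)\,ds=C\Big(\ell^2-\frac{\ell^3}6\Big)+(C-1)H(4+2\ell).$$
Taking $\ell=2\eta$ and substituting $H=\eta^3/3$ gives $(C-1)(1+\eta^2/3)\ge1-\eta$. ∎

**Theorem 1.** Let $\alpha=2$ and $h>0$. Choose $\omega\in(0,1/3)$ with $K_\omega=(C_\omega-1)H$. Then Algorithm 2 is universally strategyproof and has ratio at most $C_\omega$, where
$$C_\omega<2\qquad\text{and}\qquad C_\omega\le2-\eta+7\eta^2.$$
Every mechanism that is strategyproof in expectation has ratio at least $2-\eta-\eta^2/3$.

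*Proof.* Such an $\omega$ exists because $K_\omega/(C_\omega-1)$ runs continuously from $0$ to $\infty$. Its equation reads $(3\omega/2)^3=\eta^3\rho^2(C_\omega-1)$. Since $1-8\omega\le\rho\le C_\omega-1\le1$, we get
$$\eta-\tfrac{16}3\eta^2\le\tfrac32\omega\le\eta.$$
Hence $C_\omega=2-\frac32\omega+C_\omega\omega^2\le2-\eta+7\eta^2$, and Proposition 3 applies. The lower bound follows from Proposition 4 if $\eta\le1$, and is trivial otherwise. ∎

## V. Deterministic Deployment Mechanisms for Larger Path-Loss Exponents

Now let $\alpha>2$, so the cost no longer separates over the coordinates. Define
$$F(s)=f(s)-f(0),\qquad m(s)=\frac{F(s)}s=\int_0^1f'(ts)\,dt,\qquad P(s)=\frac{f'(s)}{m(s)}.$$
Since $1/P(s)=\int_0^1\big(\frac{H+ts}{H+s}\big)^\epsilon dt$, we have $1\le P\le p$, and $P$ is nondecreasing in both $s$ and $\epsilon$. Also $sm'(s)/m(s)=P(s)-1$. Put
$$C=\Gamma(1)=\frac{f(0)+f(1)}{2f(1/4)},\qquad \gamma=\frac{Cf'(1/4)}{F(1)},\qquad \theta=2P(1)-\gamma.$$
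With $z_1=H/(H+1)$, substitution gives
$$\theta=\frac{4z_1}{1+3z_1}\psi(z_1),\qquad \psi(z)=\frac{p(1-z)(3-z^\epsilon)}{2(1-z^p)}.\tag{5}$$
In particular, $0<\theta\le6pH$. The rule $G(t)=\theta t$ spreads virtual mass $\theta$ uniformly over $A$.

**Theorem 2.** Let $\alpha>2$ and $h>0$ satisfy one of the following conditions:

- (a) $\alpha\le12/5$;
- (b) $h^2\ge(\alpha-2)D^2/8$ if $\alpha\le4$, or $h^2\ge(\alpha-2)D^2/2$ if $\alpha>4$;
- (c) $\alpha<4$ and $h\le(4-\alpha)D/120$.

Then $\mathsf M_G$ with $G(t)=\theta t$ has ratio exactly $\Gamma(D/2)$, which is optimal among all deterministic strategyproof mechanisms.

By Proposition 2, it remains to prove $l(y)\le C\,l(o)$, where $y$ is the output and $o$ is the optimal location. Subsections A and B do this.

### A. Large heights: case (b)

Here either $\epsilon\le1$ and $H\ge\epsilon$, or $\epsilon>1$ and $H\ge4\epsilon$. Set $\nu=1-\gamma/2$ and $\chi(\xi)=m(\xi^2)/m(1)$.

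**Proposition 5.** In case (b), we have $0<\nu<1/2$, $\theta\le2$, and
$$\chi(1+x)\le1+(\theta+\gamma-2)x+\nu x^2\qquad(|x|\le1).\tag{6}$$

*Proof.* We have $\gamma=\frac{2p}{4H+1}\coth\beta$, where $\beta=\frac p2\log(1+1/H)$. This increases with $p$ and equals $\frac{4H+2}{4H+1}$ at $p=1$. So $\gamma>1$ and $\nu<1/2$. Note also that $\chi'(1)=2(P(1)-1)=\theta+\gamma-2$.

Suppose $\epsilon\le1$. Then $m$ is concave, so (6) holds with $P(1)-1$ in place of $\nu$. Moreover, $P(1)-1=\epsilon\bar t/(H+\bar t)$, where $\bar t$ is the mean of the density on $[0,1]$ proportional to $(H+t)^{\epsilon-1}$. This density is nonincreasing, so $\bar t\le1/2$ and $P(1)\le1+\epsilon/(2H+1)$. Using $pf(1)=(H+1)f'(1)$, we obtain
$$P(1)+\frac\gamma2=\frac{(6H+3)P(1)-p}{4H+1}\le\frac{6H+2+2\epsilon}{4H+1}\le2.$$
Thus $0<P(1)-1\le\nu$.

Suppose $\epsilon>1$. Then $f''\le f'/4$, $f'''\le f'/16$ and $f'(s)\le m(1)e^{s/4}$. Hence, for $0\le s\le4$,
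$$\frac{m'(1)}{m(1)}\le\frac{e^{1/4}}8<0.17,\qquad \frac{m''(s)}{m(1)}\le\frac{e-2}{16}<0.045.$$
Taylor's formula and $(2x+x^2)^2\le9x^2$ give (6) with $0.38$ in place of $\nu$. Next, $\frac p{2H+1}\le\beta\le\frac p{2H}$ and $\coth\beta\le1/\beta+\beta/3$. As $H\ge\max(4,2p)$, we get $\gamma/2\le9/17+1/96$, so $\nu>0.45$.

In both cases $P(1)\le3/2$, and so $\theta\le2$. ∎

*Proof of Theorem 2(b).* Let $Z_k=(L_{ik}-y_k)/\lambda_k$. Jensen's inequality and the tangent to $f$ at $1/4$ give
$$l(y)\le f(0)+\sum_k\lambda_k^2\,\mathbb E_wF(Z_k^2),\qquad l(o)\ge f(\tfrac14)+f'(\tfrac14)\Big(\sum_k\lambda_k^2\operatorname{Var}Z_k-\tfrac14\Big).$$
Since $Cf(1/4)=f(0)+F(1)/2$, it suffices to show for each $Z=Z_k$ that
$$\mathbb E_w[Z^2\chi(|Z|)]-\gamma\operatorname{Var}Z\le\nu/2.\tag{7}$$

Put $x=-t_k$ and $q=(1-\theta x)/2$. By (2), $q\in[0,1]$, and the law of $Z$ is a mixture of $(1+x)a$, with weight $q$, and $-(1-x)b$, with weight $1-q$. Here $a,b$ are independent random variables in $[0,1]$. Conditioning on them gives
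$$\operatorname{Var}Z\ge q(1-q)\,\mathbb E\big((1+x)a+(1-x)b\big)^2.$$
By (6) and $\gamma/2\ge\nu$, the left side of (7) is at most $\nu/2$ times the expectation of
$$\Pi(x)a^2+\Pi(-x)b^2-2(1-\theta^2x^2)(1-x^2)ab,\tag{8}$$
where $\Pi(x)=(1-\theta x)(1+x)^2(1-(2-\theta)x+x^2)$.

Since $\Pi(\pm x)\ge0$, expression (8) is convex in each of $a$ and $b$. We check that it is at most $1$ at the four corners. It vanishes at $(0,0)$, and at $(1,1)$ it equals
$$1-(1-2\theta x^2)^2-2x^2(1-x^2)\le1.$$
For the other two corners we need $\Pi(x)\le1$ whenever $|x|\le1$ and $|\theta x|\le1$. We have
$$\Pi(x)-1=x^2\big[(1+x)^2\big(1+\theta(2-\theta)-\theta x\big)-3-2x\big].$$
For $x\le0$, the bracket is at most $3(1+x)^2-3-2x\le0$. For $x\ge0$, maximizing over $\theta$ bounds it by
$$\big(1+x(1-x)/2\big)^2-2+x^2\le2x(1-x)-(1-x^2)\le0.$$
This proves (7). ∎

### B. Small heights: cases (a) and (c)

After case (b), it suffices to treat two ranges:
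$$\text{(I)}\ \ \epsilon\le\tfrac15,\ H\le\tfrac15;\qquad\qquad \text{(II)}\ \ \epsilon<1,\ H\le(1-\epsilon)^2/900.$$
We will bound each worker's contribution separately. Let $\bar d=(1-\epsilon)/(1+\epsilon)$. For $d\in[-1,\bar d]$, write $q=(1+d)/2$, and set $\Lambda=1$ if $d<0$ and $\Lambda=\bar d^{-2}$ if $d\ge0$.

**Proposition 6.** Let $0<\epsilon<1$, $\ell>0$ and $b,\delta\ge0$. Put $R=b^2+\delta$ and $V=(\ell-b)^2+\delta$. Then
$$O:=b^2m(R)-q\big(F(R)-F(V)\big)\ge(1-\Lambda d^2)F(\ell^2/4).$$

*Proof.* Write $s=\ell^2/4$.

*Case 1: $b\le\ell/2$.* Here $O$ is nondecreasing in $\delta$, so take $\delta=0$. The function $\sqrt{F(x^2)}$ is convex for $x\ge0$, because its derivative is $P(x^2)\sqrt{m(x^2)}$. Hence
$$O=(1-q)F(b^2)+qF((\ell-b)^2)\ge q(1-q)\Big(\sqrt{F(b^2)}+\sqrt{F((\ell-b)^2)}\Big)^2\ge(1-d^2)F(s).$$

*Case 2: $b=(1+x)\ell/2$ with $x>0$.* Now $\Delta=R-V=4sx>0$. So $O$ decreases with $d$, and it suffices to treat $d\ge0$.

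Let $M=m(R)$ and $J(t)=Mt-F(t)$. The function $J$ is concave on $[0,R]$ and vanishes at both ends. Therefore
$$0\le J(t)\le J(s)\max\Big\{\frac ts,\frac{R-t}{R-s}\Big\}.\tag{9}$$
Also $J(R-t)\le J(t)$ for $t\le R/2$. Indeed, $F''$ is nonincreasing, so $J(t)-J(R-t)$ is concave on $[0,R/2]$, and it vanishes at both ends.

We claim that $J(V)\le\max\{2,\Delta/s\}J(s)$. If $V\le\max\{2s,\Delta\}$, apply (9) at $t=V$ and use $R-s\ge\Delta/2$. Otherwise $J(V)\le J(\Delta)$, and we apply (9) at $t=\Delta$, using $V/(R-s)\le2$.

Put $\kappa=J(V)/(M\Delta)$, $\kappa'=J(s)/(Ms)$ and $\mu=\min\{2x,1\}$. The claim says $\kappa'\ge\mu\kappa$. Since $M(1+\kappa)=(F(R)-F(V))/\Delta\le pM$, we have $0\le\kappa\le\epsilon$. With $\zeta=d/\bar d\in[0,1]$,
$$\begin{aligned}\frac{O-(1-\zeta^2)F(s)}{Ms}&=(1+x)^2-2x(1+d)(1+\kappa)-(1-\zeta^2)(1-\kappa')\\&\ge x^2+\zeta^2-2dx(1+\kappa)-2x\kappa+(1-\zeta^2)\mu\kappa.\end{aligned}$$
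The last expression is affine in $\kappa$ and nonnegative at $\kappa=0$. At $\kappa=\epsilon$ it equals
$$(1-\epsilon)(x-\zeta)^2+\epsilon\big[x^2+\zeta^2-2x+\mu(1-\zeta^2)\big].$$
The bracket is $(x-1)^2$ if $\mu=1$, and $x^2+(1-2x)\zeta^2$ otherwise. Both are nonnegative. ∎

**Proposition 7.** In ranges (I) and (II), $\theta<\bar d$. Moreover, for $0<\ell\le\xi\le2$ and $d=\theta(1-\xi)$,
$$qF(\ell^2)-C(1-\Lambda d^2)F(\ell^2/4)\le(C-1)f(0)\,\ell^2/\xi^2.\tag{10}$$

*Proof.* *1) Bounds on the constants.* Let $z=H/(H+\xi^2)$. Differentiation and $1-z^p\le p(1-z)$ give
$$\frac{d\log\psi(z)}{d\log\xi}=2z\Big(1-\frac{pz^\epsilon(1-z)}{1-z^p}\Big)+\frac{2\epsilon z^\epsilon(1-z)}{3-z^\epsilon}\le2z(1-z^\epsilon)+\epsilon z^\epsilon(1-z).$$
This is at most $\epsilon(2z\log(1/z)+1-z)\le\epsilon(1+2e^{-3/2})<1.5\epsilon$. It is also at most $1/2+1/e$. Thus
$$\frac{d\log\psi(z)}{d\log\xi}\le k,\qquad k=0.3\text{ in (I)},\quad k=1\text{ in (II)}.\tag{11}$$

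In range (I), $z_1\le1/6$ and $C=2^{2p-1}(1+z_1^p)/(1+3z_1)^p$. By (5) and (11), the derivatives of $\log\theta$ and $\log(\theta C)$ with respect to $\log z_1$ are at least
$$\frac{1-3pz_1}{1+3z_1}-\frac{0.3}{2(1-z_1)}\ge\frac4{15}-0.18>0.$$
Both $\psi(z_1)=P(1)(3-z_1^\epsilon)/2$ and $C$ increase with $\epsilon$; for $C$, apply the power mean inequality to (1). So $\theta$ and $\theta C$ are largest at $\epsilon=H=1/5$, where $\theta=0.5787\ldots$ and $C=1.8112\ldots$. Hence $\theta<2/3\le\bar d$ and $\theta C<1.05$.

In range (II), $\theta\le12H$ and $C\le8$, so $\theta<\theta C\le96H\le\bar d^2/2$.

*2) Reduction to $\ell=\xi$.* The left side of (10), divided by $\ell^2$, is
$$m(\ell^2)\Big[q-\frac C4(1-\Lambda d^2)\frac{m(\ell^2/4)}{m(\ell^2)}\Big].$$
Both factors are nondecreasing in $\ell$, because $P-1$ is nonnegative and nondecreasing. So the product is negative or at most its value at $\ell=\xi$.

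*3) The case $\ell=\xi$.* Since $F(\xi^2/4)\le F(\xi^2)/4$, it suffices to prove
$$d+\tfrac12C\Lambda d^2\le S:=\frac{2f(\xi^2/4)}{F(\xi^2)}\big(C-\Gamma(\xi)\big).$$
Let $u=\xi^2/(4H+\xi^2)$ and $u_1=1/(4H+1)$. Convexity of $g$ gives
$$C-\Gamma(\xi)\ge g'(u)(u_1-u)=ug'(u)(1-u_1)(\xi^{-2}-1).$$
By substitution, $4ug'(u)f(\xi^2/4)/F(\xi^2)=\psi(z)$ and $\theta=(1-u_1)\psi(z_1)$. Applying (11) on either side of $\xi=1$, we obtain
$$S\ge\frac{\theta\,\psi(z)}{2\psi(z_1)}(\xi^{-2}-1)\ge\theta\Psi(\xi),\qquad \Psi(\xi)=\frac{\xi^{k-2}-\xi^k}2.$$
Write $\Psi(\xi)=1-\xi+(1-\xi)^2E(\xi)$. It remains to check $E(\xi)\ge\theta C\Lambda/2$.

In (II), $E(\xi)=1/(2\xi)\ge1/4$, which suffices. In (I), $\Psi''$ is decreasing, so $E$ is decreasing, with $E(1)=1.2$ and $E(2)>0.538$. The required values are at most $0.525\cdot\frac94<1.2$ for $\xi\le1$, and at most $0.525$ for $\xi>1$. ∎

*Proof of Theorem 2(a) and (c).* Since $G$ is odd, (2) is unchanged by reflecting an axis. So assume $o\ge y$ coordinatewise, and put $\xi_k=1-t_k$ and $q_k=(1+\theta t_k)/2\in(0,1)$. Move the origin to $y$. A worker's position $X$ then satisfies $X_k\le\lambda_k\xi_k$, and $\Pr_w(X_k>0)\le q_k$.

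Let $R=|o|^2$ and $B_k=Cm(R)o_k^2+(C-1)f(0)\lambda_k^2$. Their sum is $B=Cf(R)-f(0)$. We prove for every worker that
$$f(|X|^2)-Cf(|X-o|^2)+B\le\sum_{k:X_k>0}B_k/q_k.\tag{12}$$
Averaging (12) over the workers gives $l(y)\le C\,l(o)$.

*1) Reduction to scalars.* If no coordinate of $X$ is positive, then $|X-o|^2\ge|X|^2+R$. Since $f(n)-Cf(n+R)$ decreases in $n$, (12) follows.

Otherwise, write the positive part of $X$ as $\ell v$, where $v$ is a unit vector. Set
$$b=v\cdot o,\qquad \xi=\sum_kv_k^2\xi_k,\qquad q=\sum_kv_k^2q_k=\frac{1+\theta(1-\xi)}2.$$
With sums over those $k$ for which $X_k>0$, we have
$$\sum\frac{o_k^2}{q_k}\ge\frac{b^2}q,\qquad \sum\frac{\lambda_k^2}{q_k}\ge\sum\frac{\ell^2v_k^2}{q_k\xi_k^2}\ge\frac{\ell^2}{q\xi^2},\qquad 1\ge\sum\frac{\ell^2v_k^2}{\xi_k^2}\ge\frac{\ell^2}{\xi^2}.$$
The first is Cauchy–Schwarz. The others use Jensen's inequality for the log-convex functions $1/(q\xi^2)$ and $1/\xi^2$ of $\xi$.

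Let $\delta=R-b^2$, $V=(\ell-b)^2+\delta$ and $n=|X|^2-\ell^2$. Since $|X-o|^2\ge V+n$, it suffices to show
$$\mathcal D(b,n):=q\big[f(\ell^2+n)-Cf(V+n)+Cf(R)-f(0)\big]-Cb^2m(R)\le(C-1)f(0)\frac{\ell^2}{\xi^2}.$$
For $n=0$, we have $\mathcal D=qF(\ell^2)-CO$. So Propositions 6 and 7 prove this inequality for all $b,\delta\ge0$.

*2) Removing negative coordinates.* Fix $\ell,\xi,\delta$, and regard $R$ and $V$ as functions of $b$. Maximize $\mathcal D$ over $n\ge0$ and over $b$ between $0$ and its given value. A maximizer exists because $\mathcal D\to-\infty$ as $n\to\infty$. We show that it has $n=0$.

Suppose $n>0$, and put $\tau=C^{-1/\epsilon}$. Then $\partial_n\mathcal D=0$, which means
$$(1-\tau)(H+n)+V=\tau\ell^2.\tag{13}$$
In (I), $C\ge(1+u_1)^p\ge(14/9)^p$, so $\tau\le(9/14)^6<1/14$. Then (13) gives $H\le\xi^2/13$. As $\theta\le7.2H$, we get $\theta(1-\xi)\le\frac{7.2}{13}\cdot\frac4{27}<0.1$. In (II), $\theta\le1/75$ and $C\ge\frac12(3.98)^p$, so $\tau\le1/7.92$. In both ranges, therefore, $\tau<0.127$ and $q\le0.55$.

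By (13), $V\le\tau\ell^2$. This gives $b\ge(1-\sqrt\tau)\ell>0.643\ell$. It also gives $2b\ell\ge R+(1-\tau)\ell^2$, and hence $b^2\ge(1-\tau)R$. Moreover, $V+n\le\tau\ell^2/(1-\tau)\le R$. Since $m(R)+b^2m'(R)\ge(b^2/R)f'(R)$,
$$\frac{\partial_b\mathcal D}{2C}=q(\ell-b)f'(V+n)+qbf'(R)-b\big(m(R)+b^2m'(R)\big)\le f'(R)\big[0.55\max\{\ell,b\}-0.873\,b\big]<0.$$
Decreasing $b$ would increase $\mathcal D$, a contradiction. ∎

### C. All exponents and heights

**Theorem 3.** Let $\alpha>2$ and $h>0$. For every sufficiently small $\vartheta>0$, depending only on $\alpha$, $h$ and $A$, the mechanism $\mathsf M_G$ with $G(t)=\vartheta t$ has ratio strictly below $\Gamma(D)$. In particular, it strictly beats the weighted median.

*Proof.* We adapt the pairing argument of [3]. Split workers into fractions if necessary, and in each coordinate label exactly half the mass $+$ and half $-$. Opposite label classes then have equal mass and can be paired.

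If $X\cdot X'\le0$ and $|X-X'|\le2$, convexity gives, for every point $z$,
$$f(|X|^2)+f(|X'|^2)\le f(0)+f(|X-X'|^2)\le\Gamma(2)\big[f(|X-z|^2)+f(|X'-z|^2)\big].\tag{14}$$
Equality requires $X\cdot X'=0$, $|X-X'|=2$ and $z=(X+X')/2$. Reflect the axes so that $o\ge y$. We apply (14) to worker positions measured from $y$, with $z=o-y$.

*Case 1: $\max_kt_k\ge-1/2$.* Equality in (14) would put the two workers at opposite corners, $o$ at the center, and $y$ at a corner. Since $y\le o$, this forces $t_1=t_2=-1$, which is excluded. By compactness, the outer inequality in (14) holds throughout this case with a constant $C_1<\Gamma(2)$ that does not depend on $\vartheta$.

Add mass $\vartheta$ at $y$. By (2), the labels can now agree with all nonzero signs, so every pair has $X\cdot X'\le0$. Summing over pairs,
$$l(y)\le C_1\big(l(o)+\vartheta f(4)\big)\le C_1\big(1+\vartheta f(4)/f(0)\big)\,l(o).$$
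This factor is below $\Gamma(2)$ for small $\vartheta$.

*Case 2: $t_1,t_2<-1/2$.* By (2), $\Pr_w(X_k>0)\le1/2-\vartheta/4$. So we can set aside mass $\vartheta/2$ with no positive coordinate. These workers are at least as close to $y$ as to $o$. Pair the rest, labeling every positive coordinate $+$.

If both members of a pair are negative in coordinate $k$, replace $z_k$ by $0$ and reflect one member in that coordinate. This preserves the left side of (14) and does not increase the right side. It also keeps $|X_k-X_k'|\le2\lambda_k$, because both absolute values are at most $\lambda_k/2$. So the outer inequality in (14) holds for every pair, and
$$l(y)\le\Gamma(2)\,l(o)-(\Gamma(2)-1)\,\vartheta f(0)/2.$$
As $l(o)\le f(4)$, this ratio is also bounded away from $\Gamma(2)$. ∎

## VI. Numerical Results and Discussions

We evaluate the proved bounds for the $200\,\mathrm m\times200\,\mathrm m$ area of [1]. At that paper's default values $\alpha=2$ and $h=10$ m, every deterministic strategyproof mechanism has ratio at least $1.980$. Algorithm 2 with $\omega=0.096$ has ratio at most $1.874$, and Proposition 4 gives the randomized lower bound $1.738$.

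The table shows instances of Theorem 2, rounded to two decimals.

| $\alpha$ | $h$ (m) | Previous guarantee $2^{\alpha-1}$ | Lower bound $\Gamma(D)$ for the median | Optimal deterministic ratio $\Gamma(D/2)$ |
|---|---|---|---|---|
| 2.4 | 50 | 2.64 | 2.41 | 2.00 |
| 3 | 100 | 4 | 2.69 | 1.69 |
| 4 | 150 | 8 | 3.05 | 1.53 |

## VII. Conclusion

For an elevated BS over a rectangle, virtual workers improve on the median. Under free-space path loss, we have found the optimal randomized gain to leading order as $h/D\to0$, and a universally strategyproof mechanism attains it. For larger exponents, we have found the optimal deterministic ratio in the ranges of Theorem 2. We have not determined the exact randomized ratio at a fixed height. Outside the ranges of Theorem 2, our deterministic improvement has no explicit margin, and the optimum remains open.
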